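# The choice of basis in minimum norm underdetermined interpolation: lower bounds for every basis

Claude

*Autonomous unpublished manuscript*

**Abstract:** The minimum norm interpolant on an underdetermined sample set depends on the polynomial basis, and so does the poisedness constant Λ of the set. We study the factor lost by using one basis for all sets instead of the best basis for each. The degree $d\ge2$ is fixed, the sets lie in the unit ball of $\mathbb R^n$, and constants depend only on $d$.

For every basis we construct a set of at most $p$ points whose constant is at least of order $\min\{p,n^{d-1}\}^{1/2}$, although it is $\mathcal O(1)$ in another basis. The monomial basis matches this bound when $d=2$ or $p\ge n^{d-1}$. For the other values of $p$ it remains optimal up to constant factors in the loss and in the number of points. For $d\ge3$ and $n\ge p$, fast matrix multiplication yields badly poised sets on which the loss is at least of order $p^{0.63}$. Finally, if the monomial basis may receive a rank $k$ correction depending on the set, the worst loss has exact order $(n^d/(n+k))^{1/2}$, for $k$ up to the dimension of the polynomial space.

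**Keywords:** Underdetermined interpolation, poisedness, lower bounds, tensor norms, derivative free optimization.

**AMS Subject Classification:** 65D05, 41A63, 15A69, 90C56.

## 1. Introduction

Derivative free methods often build a polynomial model from fewer function values than the model has coefficients. A standard way to remove the ambiguity is to minimize the Euclidean norm of the coefficient vector. The quality of a sample set $Y$ is then measured by a bound $\Lambda_\phi(Y)$ on its minimum norm Lagrange polynomials, which depends on the basis $\phi$.

Conn, Scheinberg, and Vicente [2, Section 5] introduced this measure and asked for the best basis for a given $Y$. They adopted the natural basis of monomials $\bar\phi$ as a reasonable choice. They also showed that a set which is Λ–poised for a sub-basis of monomials is well poised for $\bar\phi$, with a loss of order $n^2\sqrt p$ for quadratic models on $p$ points [2, Theorem 5.1].

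In this paper we compare $\Lambda_\phi(Y)$ with $\Lambda_*(Y)$, its minimum over all bases. The ratio of the two is called the *loss*. We show that the natural basis loses at most a factor of order $\min\{n,p\}^{(d-1)/2}$. Our main result is that every basis loses a factor of order at least $\min\{p,n^{d-1}\}^{1/2}$ on some set with $\Lambda_*(Y)=\mathcal O(1)$. For quadratics the optimal loss is therefore of order $\min\{n,p\}^{1/2}$.

For $d\ge3$ and $p\ll n^{d-1}$ these two bounds differ. We show that the loss is then governed by the largest ratio of nuclear to Frobenius norm among tensors of rank of order $p$. We do not determine this ratio, and an upper bound $\mathcal O(p^\gamma)$ with $\gamma<3/4$ would prove that the exponent of matrix multiplication exceeds 2. In the last part we determine how fast the loss decreases when the natural basis is adapted to $Y$.

The closest earlier work is the following.

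- Minimum norm and minimum Frobenius norm models are analyzed in [1, 3, 10], and a Sobolev seminorm is proposed in [13]. These works concern particular norms. We know of no earlier lower bound on the loss that holds for all bases.
- The order $n^{(d-1)/2}$ of the largest ratio between the Frobenius and spectral norms of a tensor is known (see [8]), and our first upper bound is a short consequence of it. The difficulty in the lower bounds is that only point evaluations are available, and the basis is arbitrary.
- We borrow the Kahane–Salem–Zygmund argument for random forms [7], Maurey's sampling argument [9], and the length–area method [6]. The nuclear norm of matrix multiplication was computed by Derksen [5].

Section 2 defines the best basis and bounds the loss of the natural one. Section 3 contains the main construction. Section 4 treats the dependence on the number of points, and Section 5 treats adapted bases.

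### 1.1. Basic facts and notation

Let $n,d\ge2$, and let $\mathcal P$ be the space of polynomials of degree at most $d$ in $\mathbb R^n$. Its dimension $q$ has order $n^d$. (Our $p$ and $q$ are the $p_1$ and $q_1$ of [2].) The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

We write $B$ for the closed Euclidean unit ball of the space at hand, and $\|P\|_B=\max_B|P|$. The natural basis is $\bar\phi=\{x^\alpha/\alpha!\}$, and $\|\bar\phi(x)\|^2\le3$ on $B$. Other normalizations depending only on $d$ would affect only constants.

The following fact will be used repeatedly.

**(G)** *If $P\in\mathcal P$ and $|P|\le1$ on a ball of radius $c$ inside $B$, then $P$ and its derivatives, as multilinear forms, are bounded on the complex ball of radius $C$ by a constant independent of $n$.*

Indeed, the homogeneous parts of $P$ about the center of the small ball are recovered from $d+1$ values on each diameter. Polarization then bounds the associated multilinear forms.

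For $A\in(\mathbb R^n)^{\otimes d}$, let $\|A\|_F$ be the Frobenius norm, $\|A\|$ the norm as a multilinear form, and $\|A\|_*$ the dual of the latter (the nuclear norm). Define
$$\tau(n,p)=\sup\{\|A\|_*/\|A\|_F:\ 1\le\operatorname{rank}A\le p\}.$$
This quantity is nondecreasing in both arguments, and for integers $j\ge1$
$$\tau(n,p)\le\min\{n,p\}^{(d-1)/2},\qquad \tau(jn,p)\le j^{d/2}\tau(n,p).\tag{1}$$
For the first inequality, $A$ lies in a product of subspaces of dimension $m=\min\{n,p\}$, so it is a sum of $m^{d-1}$ orthogonal tensors of rank at most one. For the second, cut $A$ into $j^d$ blocks, each of rank at most $p$. In both cases apply the Cauchy–Schwarz inequality.

**Lemma 1.1.** *Let $H$ be a random $j$-linear form on $\mathbb R^m$, with $j\le d+1$. Suppose that*
$$\mathbb E\exp\big(sH(\xi^1,\dots,\xi^j)\big)\le\exp\big(4^ds^2/(2m)\big)$$
*for all real $s$ and all unit vectors $\xi^1,\dots,\xi^j$. Then $\|H\|\le C$ with probability at least $3/4$.*

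**Proof:** The unit sphere has a $1/(2j)$-net of at most $(1+4j)^m$ points, and $\|H\|$ is at most twice the maximum of $|H|$ over $j$-tuples from the net. For each tuple, $|H|>s$ has probability at most $2\exp(-ms^2/(2\cdot4^d))$. A union bound completes the proof. ■

To verify the hypothesis we use the standard bound $\mathbb E\exp(\sigma^\top\xi)\le\exp(\|\xi\|^2/(2m))$. It holds for $\sigma$ uniform on the unit sphere of $\mathbb R^m$ or on $\{\pm m^{-1/2}\}^m$.

## 2. The best basis and the natural basis

A finite set $Y\subset B$ is *poised* if all data on $Y$ can be interpolated from $\mathcal P$. A *Lagrange family* for $Y$ is any family $\{\ell_y\}_{y\in Y}\subset\mathcal P$ with $\ell_y(y')=\delta_{yy'}$. Its *constant* is
$$\max_{x\in B}\Big(\sum_y\ell_y(x)^2\Big)^{1/2}=\max_{\|f\|=1}\Big\|\sum_yf_y\ell_y\Big\|_B\ \ge1.\tag{2}$$

**Definition 2.1.** *For a basis $\phi$ and a poised set $Y$, let $\{\mathcal L_y\}$ be the Lagrange family whose members have coefficient vectors of minimum Euclidean norm in $\phi$. Its constant is denoted by $\Lambda_\phi(Y)$, and $\Lambda_*(Y)=\inf_\phi\Lambda_\phi(Y)$.*

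Thus $\Lambda_{\bar\phi}(Y)$ is the least Λ for which $Y$ is Λ–poised in the sense of [2, Definition 5.3].

Every Lagrange family is the minimum norm family of some basis: append to it a basis of the polynomials vanishing on $Y$. Hence $\Lambda_*(Y)$ is the least constant of a Lagrange family, and it is attained. In particular, it is at most the constant of any sub-basis. Contrary to a statement in [2, Remark 5.1], it need not equal 1, since by (G) it is large whenever two points of $Y$ are close.

**Theorem 2.1.** *Every poised set $Y\subset B$ of at most $p$ points satisfies*
$$\Lambda_{\bar\phi}(Y)\le C\,\tau(n,p)\,\Lambda_*(Y)\le C\min\{n,p\}^{(d-1)/2}\Lambda_*(Y).$$

**Proof:** Let $\bar M$ be the matrix with rows $\bar\phi(y)^\top$, and let $\{\ell_y\}$ be an optimal Lagrange family. For a unit vector $\lambda\in\mathbb R^Y$ put
$$P=\sum_y\lambda_y\ell_y,\qquad A=\sum_y\lambda_y(1,y)^{\otimes d}.$$
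Each entry of $A$ has the form $\alpha!(\bar M^\top\lambda)_\alpha$, and each $\alpha$ occurs at most $d!$ times. Hence $\|A\|_F\le C\|\bar M^\top\lambda\|$.

By (G) there is a $d$-linear form $H$ on $\mathbb R^{n+1}$ with $H((1,x),\dots,(1,x))=P(x)$ and $\|H\|\le C\|P\|_B\le C\Lambda_*(Y)$. Therefore
$$1=\sum_y\lambda_yP(y)\le\|A\|_*\|H\|\le C\,\tau(n+1,p)\,\Lambda_*(Y)\,\|\bar M^\top\lambda\|.$$
This bounds the pseudoinverse $\bar M^\dagger$. The result follows from $\Lambda_{\bar\phi}(Y)\le\sqrt3\,\|\bar M^\dagger\|$ and (1). ■

**Example 2.1.** Let $d=2$, $1\le m<n$, $\delta=(4m+1)^{-1/2}$, and $Y=\{\pm e_1,\dots,\pm e_m,\delta e_n\}$. Put $s=x_1^2+\dots+x_m^2$. The sub-basis $\{1,x_i,x_i^2/2:i\le m\}$ has Lagrange polynomials $1-s$ and $(x_i^2\pm x_i)/2$. Their squares sum to at most $(1-s)^2+s\le1$ on $B$.

For $\bar\phi$, the Lagrange polynomial of $\delta e_n$ is $a(1-s)+bx_n+b'x_n^2/2$, where $a^2/\delta^2+b^2+b'^2$ is minimized subject to $a+b\delta+b'\delta^2/2=1$. This gives
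$$\Lambda_{\bar\phi}(Y)\ge b=\frac1{\delta(2+\delta^2/4)}\ge0.9\sqrt m.$$
So for quadratics the sharp factor in the first half of [2, Theorem 5.1] has order $\min\{n,p\}^{1/2}$.

## 3. Well poised sets on which a given basis fails

Let $Y_0=\{0,e_1,-e_1\}$. We call $Y$ *normalized* if it is poised, has fewer than $q$ points, and satisfies $Y_0\subset Y\subset B$. Such a set contains the origin and has $B$ as its smallest enclosing ball, so the shifting and scaling used in [2] leave it unchanged. Note that $Y_0$ is normalized and $\Lambda_*(Y_0)=1$.

**Theorem 3.1.** *For every basis $\phi$ of $\mathcal P$ and every $p\ge3$, there is a normalized set $Y$ of at most $p$ points such that*
$$\Lambda_*(Y)\le C\qquad\text{and}\qquad\Lambda_\phi(Y)\ge c\min\{p,n^{d-1}\}^{1/2}.$$

In Example 2.1, all points but one lie in the zero set of $x_n$, a polynomial with small coefficient norm. The last point lies slightly off that set, and the minimum norm rule fits it with a large multiple of $x_n$. We first find a polynomial that plays the role of $x_n$ for an arbitrary basis.

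### 3.1. A hypersurface attached to the basis

Assume $n\ge6$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\phi$ be the inner product and norm on $\mathcal P$ for which $\phi$ is orthonormal. Multiplying $\phi$ by a scalar does not change the Lagrange polynomials. Let $B_0$ be the ball of radius $1/4$ centered at $e_2/2$.

**Lemma 3.1.** *After multiplying $\phi$ by a scalar, there are a point $z\in B_0$, a unit vector $v$, and a polynomial $g$ in*
$$N=\{P\in\mathcal P:\ P=0\text{ on }Y_0\cup\{z\}\}$$
*such that $\|g\|_\phi=1$, $\nabla g(z)=v$, and*
$$\langle P,g\rangle=v^\top\nabla P(z),\qquad\|P\|_B\le C\|P\|_\phi\qquad\text{for all }P\in N.\tag{3}$$

**Proof:** Let $\varphi(x)$ be the vector of values at $x$ of an orthonormal basis of the polynomials vanishing on $Y_0$. Put
$$R=\max_{x\in B_0}\|\varphi(x)\|,\qquad W=\max_{x\in B_0,\ \|w\|=1}\|\varphi(x)\wedge\partial_w\varphi(x)\|,$$
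where $\|a\wedge b\|$ is the area of the parallelogram spanned by $a$ and $b$. Both numbers are positive, because $x_2$ and $x_2^2$ vanish on $Y_0$.

Fix a maximizing $w$ and join the two maximizing points by a segment. On this segment the two squared norms are univariate polynomials of degree at most $4d$. By compactness, the maximum modulus of a product of two such polynomials is at least $c$ times the product of their maximum moduli. So some $z\in B_0$ satisfies
$$\|\varphi(z)\|\ge cR,\qquad\|\varphi(z)\wedge\partial_w\varphi(z)\|\ge cW.$$

On $N$, the functional $P\mapsto\partial_vP(z)$ has norm $\|\varphi(z)\wedge\partial_v\varphi(z)\|/\|\varphi(z)\|$. Choose a unit vector $v$ maximizing this norm, and call the maximum $M$. Then $M\ge cW/R$.

Let $\pi(x)=\varphi(z)^\top\varphi(x)/\|\varphi(z)\|$. We have $|\pi|\le R$ on $B_0$ and $\pi(z)\ge cR$. By (G), $\pi\ge cR$ on the intersection $\Omega$ of $B_0$ with a ball of radius $c$ about $z$.

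If $P\in N$ and $\|P\|_\phi=1$, then $P$ and $\pi$ are orthonormal, so $\|\pi\nabla P-P\nabla\pi\|\le W$ on $B_0$. Integrating $\nabla(P/\pi)$ from $z$ gives $|P|\le CW/R\le CM$ on $\Omega$. Since $\Omega$ contains a ball of radius $c$, (G) gives $\|P\|_B\le CM$.

Scale $\phi$ so that $M=1$, and let $g\in N$ represent the functional $P\mapsto\partial_vP(z)$. Then $\|g\|_\phi=1$ and $\partial_vg(z)=1$. The choice of $v$ gives $\|\nabla g(z)\|\le1$, hence $\nabla g(z)=v$. ■

We now write part of the zero set of $g$ as a graph. Choose a unit vector $v'$ orthogonal to $e_1,e_2,z,v$, and put $\tilde v=v+v'$. Let $J:\mathbb R^{n-5}\to\mathbb R^n$ be a linear isometry with range orthogonal to $e_1,e_2,z,v,v'$. For $0<r\le1/16$ define
$$x(u,s)=z+rJu+s\tilde v.$$
By (3) and (G), for complex $u$ and $s$ with $\|u\|\le2$ and $|s|\le2r$,
$$|g(x(u,s))-s|\le Cr^2,\qquad|\partial_sg(x(u,s))-1|\le Cr.$$
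Fix $r=r(d)$ so that $Cr\le1/2$. By Rouché's theorem, $g(x(u,\cdot))$ has exactly one zero $h(u)$ in $|s|<r$. The function $h$ is holomorphic on $\|u\|<2$, is real for real $u$, and satisfies $h(0)=0$. Put $\Psi(u)=x(u,h(u))$.

For $x\in B$, let $k_x\in N$ represent evaluation at $x$ on $N$, and put $F(u)=k_{\Psi(u)}$ for $u\in B$. By (3), (G), and Cauchy's estimates applied to $P\circ\Psi$ with $P\in N$,
$$\|k_x\|_\phi\le C,\qquad\|k_x-k_{x'}\|_\phi\le C\|x-x'\|,\qquad\|\partial^\alpha F(0)\|_\phi\le C\quad(|\alpha|=d).\tag{4}$$

### 3.2. Placing sample sets on the hypersurface

**Lemma 3.2.** *Let $X$ be a poised subset of the unit ball of $\mathbb R^{n-5}$ containing $0$, and let $u^*\in X\setminus\{0\}$. Suppose that $F(u^*)$ is within distance $\delta\in(0,r]$ of the span of the other $F(u)$, $u\in X$. Put*
$$y^*=\Psi(u^*)+\delta\tilde v,\qquad Y=Y_0\cup\Psi(X\setminus\{u^*\})\cup\{y^*\}.$$
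*Then $Y$ is normalized, $\Lambda_*(Y)\le C\Lambda_*(X)$, and the minimum norm Lagrange polynomial of $y^*$ for $\phi$ satisfies $\|\mathcal L_{y^*}\|_B\ge c/\delta$.*

**Proof:** We have $Y\subset B$, since $\|z\|\le3/4$ and $r\le1/16$. Also $|Y|\le\binom{n-5+d}{d}+3<q$.

Let $a(x)$ and $b(x)$ be the first two coordinates of $x-(v'^\top x)\tilde v$. The pair $(a,b)$ equals $(t,0)$ at $te_1$. It equals $(z_1,z_2)$ at every point $x(u,s)$, and $z_2\ge1/4$.

Let $l$ run over the three univariate quadratic Lagrange polynomials for the nodes $0,\pm1$. The polynomials $l(a)-l(z_1)b/z_2$ form a Lagrange family $\{\ell_y\}_{y\in Y_0}$ for $Y_0$. They are bounded by $C$ on $B$ and vanish at every $x(u,s)$.

For a polynomial $Q$ of degree at most $d$ in $\mathbb R^{n-5}$, put
$$\widehat Q(x)=Q(J^\top x/r)-Q(0)\sum_{y\in Y_0}\ell_y(x).\tag{5}$$
Then $\widehat Q$ vanishes on $Y_0$, $\widehat Q(x(u,s))=Q(u)$, and $\|\widehat Q\|_B\le C\|Q\|_B$. Apply the linear map (5) to an optimal Lagrange family for $X$ and append the three $\ell_y$. The result is a Lagrange family for $Y$, so $Y$ is poised and $\Lambda_*(Y)\le C\Lambda_*(X)$.

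Since $z=\Psi(0)\in Y$, the polynomial $\mathcal L_{y^*}$ lies in $N$. It therefore equals $\rho/\|\rho\|_\phi^2$, where $\rho$ is the component of $k_{y^*}$ orthogonal to all $F(u)$ with $u\in X\setminus\{u^*\}$. The hypothesis and (4) give $\|\rho\|_\phi\le C\delta$.

The polynomial $g$ is orthogonal to every $F(u)$, so $\langle\rho,g\rangle=g(y^*)\ge\delta/2$. By (3),
$$v^\top\nabla\mathcal L_{y^*}(z)=\frac{\langle\rho,g\rangle}{\|\rho\|_\phi^2}\ge\frac c\delta.$$
The last assertion now follows from (G). ■

To produce the near dependence that Lemma 3.2 requires, we extrapolate along curves in the hypersurface. Inequalities of the following kind are known for algebraic functions [11], and we include a short proof.

**Lemma 3.3.** *Let $u,w\in\mathbb R^{n-5}$ have norm at most $1/2$. There is a signed measure $\mu$ on $[1/2,1]$, of total variation at most $C$, such that*
$$P(\Psi(u))=\int P(\Psi(u+tw))\,d\mu(t)\qquad\text{for all }P\in\mathcal P.$$

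**Proof:** The function $f(t)=P(\Psi(u+tw))$ is holomorphic for $|t|<2$. By the Hahn–Banach theorem, it suffices to show that $|f|\le1$ on $[1/2,1]$ implies $|f(0)|\le C$. We may assume that $f$ is not constant and that $|f(0)|=e^\beta$ with $\beta>0$.

The points $(t,h(u+tw))$ lie on the plane curve $g(x(u+tw,s))=0$, which has degree at most $d$. By analyticity they lie on a single irreducible component. Bézout's theorem then shows that $f$ takes each value at most $d^2$ times. Hence, for $D=\{|t|\le1:\ 1<|f(t)|<e^\beta\}$,
$$\iint_D|f'/f|^2\le d^2\iint_{1<|\zeta|<e^\beta}|\zeta|^{-2}=2\pi d^2\beta.$$

On each circle $|t|=s$ with $s\in[1/2,1]$, the minimum of $|f|$ is at most 1. Its maximum is at least $e^\beta$, by the maximum principle. So the integral of $|f'/f|$ over the part of the circle in $D$ is at least $\beta$, and that of $|f'/f|^2$ is at least $\beta^2/(2\pi)$.

Integrating over $s$ gives $\beta^2/(4\pi)\le2\pi d^2\beta$, that is, $\beta\le8\pi^2d^2$. ■

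### 3.3. Proof of Theorem 3.1

If $\min\{p,n^{d-1}\}\le C$, take $Y=Y_0$. Otherwise let $m$ be the largest integer with $dm+6\le n$ and $m^{d-1}+5\le p$. Then $m^{d-1}\ge c\min\{p,n^{d-1}\}$, and we may assume that $m$ exceeds any prescribed constant.

In $\mathbb R^{n-5}$ we use one scalar coordinate $\xi_0$ and $d$ blocks $\xi^1,\dots,\xi^d\in\mathbb R^m$. Any remaining coordinates are set to zero. Let $u^*=(1/2,0,\dots,0)$. For $i\in\{1,\dots,m\}^{d-1}$ and $\sigma\in\{\pm m^{-1/2}\}^m$, put
$$w_i(\sigma)=\frac1{2\sqrt d}\,(0,e_{i_1},\dots,e_{i_{d-1}},\sigma).$$
Let $\mu_{i,\sigma}$ be the measure given by Lemma 3.3 for $u^*$ and $w_i(\sigma)$.

Independently for each $i$, draw $\sigma_i$ uniformly. Then draw $t_i$ from the probability measure $\nu_i$ proportional to $|\mu_{i,\sigma_i}|+|\mu_{i,-\sigma_i}|$. Define
$$u_i=u^*+t_iw_i(\sigma_i),\qquad X=\{0,u^*\}\cup\{u_i\}.$$

We first show that $F(u^*)$ is close to the span of the $F(u_i)$. Let $a_i$ be the density of $\mu_{i,\sigma_i}$ with respect to $\nu_i$, evaluated at $t_i$. Then $|a_i|\le C$. The vectors $a_iF(u_i)$ are independent, have norm at most $C$, and have mean $F(u^*)$. Their average has variance at most $Cm^{1-d}$. So with probability at least $3/4$ it lies within
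$$\delta=Cm^{-(d-1)/2}\le r$$
of $F(u^*)$.

Next we show that $X$ is well poised. A Lagrange family for $X$ is
$$\ell_i=\Big(\frac{2\sqrt d}{t_i}\Big)^d\xi^1_{i_1}\cdots\xi^{d-1}_{i_{d-1}}\,\sigma_i^\top\xi^d,\qquad\ell_0=1-2\xi_0,\qquad\ell_*=2\xi_0-\sum_i\ell_i.$$
Clearly $\sum_i\ell_i^2\le C$ on $B$. To bound $\ell_*$ we must bound the $d$-linear form
$$H=\sum_it_i^{-d}\,\xi^1_{i_1}\cdots\xi^{d-1}_{i_{d-1}}\,\sigma_i^\top\xi^d.$$
The pairs $(\sigma_i,t_i)$ and $(-\sigma_i,t_i)$ have the same law. For a unit vector $\xi$ this gives
$$\mathbb E\exp(st_i^{-d}\sigma_i^\top\xi)=\mathbb E\cosh(st_i^{-d}\sigma_i^\top\xi)\le\mathbb E\cosh(2^ds\,\sigma_i^\top\xi)\le\exp\big(4^ds^2/(2m)\big).$$
By independence, $H$ satisfies the hypothesis of Lemma 1.1. Hence $\Lambda_*(X)\le C$ with probability at least $3/4$.

Some outcome has both properties. Lemma 3.2 turns it into a normalized set of $m^{d-1}+5$ points with $\Lambda_*(Y)\le C$ and $\Lambda_\phi(Y)\ge cm^{(d-1)/2}$. ■

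## 4. The natural basis versus all other bases

Theorems 2.1 and 3.1 match when $d=2$ or $p\ge n^{d-1}$. We now show that the factor $\tau(n,p)$ is unavoidable in all cases, provided the number of points may grow by a constant factor. The sets used here are in general badly poised in every basis.

**Theorem 4.1.** *For every basis $\phi$ of $\mathcal P$ and every $p\ge1$, there is a normalized set $Y$ of at most $2^dp+3$ points such that*
$$\Lambda_\phi(Y)\ge c\,\tau(n,p)\,\Lambda_*(Y).$$

The proof encodes a low rank tensor in a chain of parallelepipeds.

**Lemma 4.1.** *There is $c_0=c_0(d)>0$ with the following property. Let $n\ge d+5$ and $1\le p\le c_0n^{d-1}$, and let $a_{ij}\in\mathbb R^{n-5}$ be given for $i\le p$, $j\le d$. After an arbitrarily small perturbation of these vectors, there are a set $X\ni0$ of at most $2^dp$ points and a vector $\lambda\in\{\pm1\}^X$ such that:*

*(i) the restrictions to $X$ of the polynomials of degree less than $d$ form the hyperplane $\lambda^\perp$;*

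*(ii) $\sum_u\lambda_uQ(u)=\sum_iD^dQ(a_{i1},\dots,a_{id})$ for every $Q$ of degree at most $d$.*

**Proof:** Put $s_i=(-1)^{(d+1)(i-1)}$, $b_{i1}=s_ia_{i1}$, and $b_{ij}=a_{ij}$ for $j>1$. Write $b_{iS}=\sum_{j\in S}b_{ij}$ for $S\subset\{1,\dots,d\}$. Let $z_1=0$ and $z_{i+1}=z_i+\sum_jb_{ij}$.

Give the vertex $z_i+b_{iS}$ the weight $s_i(-1)^{d-|S|}$. Each parallelepiped then carries a mixed difference of order $d$, and the weights cancel at $z_2,\dots,z_p$. Let $X$ consist of $z_1$, $z_{p+1}$, and the vertices with $0<|S|<d$, and let $\lambda$ be the vector of their weights. This gives (ii).

We perturb the parallelepipeds one at a time, so that evaluations at the points other than $z_{p+1}$ are independent on polynomials of degree less than $d$. At step $i$, let $V$ be the complex span of the tensors $(u-z_i)^{\otimes(d-1)}$ over the points $u$ already chosen. Thus $\dim V\le2^dp$. It suffices to make the tensors
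$$b_{iS}^{\otimes(d-1)},\qquad0<|S|<d,\tag{6}$$
independent modulo $V$. Forms of degree $d-1$ in $u-z_i$ can then take arbitrary values at the new points while vanishing at the old ones.

If $b_{i1},\dots,b_{id}$ are independent, so are the tensors (6). Indeed, forms of degree $d-1$ in $d$ variables restrict on $\{0,1\}^d$ to all multilinear monomials of degrees $1,\dots,d-1$.

Now let $L$ be a uniformly random $d$-dimensional subspace of $\mathbb C^{n-5}$, and let $\Pi$ be the orthogonal projector onto $\operatorname{Sym}^{d-1}L$. The unitary group acts irreducibly on $\operatorname{Sym}^{d-1}\mathbb C^{n-5}$, so $\mathbb E\,\Pi$ is a multiple of the identity. With $\Pi_V$ the projector onto $V$, it follows that
$$\mathbb E\operatorname{tr}(\Pi_V\Pi)\le Cp/n^{d-1}<1$$
when $c_0$ is small. Hence $V\cap\operatorname{Sym}^{d-1}L=\{0\}$ for some $L$, and the required independence holds for some complex choice of the $b_{ij}$. It is expressed by the nonvanishing of a polynomial minor, so it holds for a dense set of real choices.

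Finally, (ii) is a relation on polynomials of degree less than $d$ with all weights nonzero. It forces $z_{p+1}$ to differ from the other points, and by independence it is the only relation up to scaling. This proves (i). ■

**Proof of Theorem 4.1:** If $n<d+5$, take $Y=Y_0$. If $p>c_0n^{d-1}$, use Theorem 3.1 and (1).

Otherwise put $m=\lfloor(n-5)/d\rfloor$. By (1) there is a nonzero tensor
$$A=\sum_{i=1}^pa_{i1}\otimes\dots\otimes a_{id}\in(\mathbb R^m)^{\otimes d},\qquad\|A\|_*\ge c\,\tau(n,p)\|A\|_F.$$
Identify the $d$ factors with disjoint coordinate blocks of $\mathbb R^{n-5}$. Then $D^dF(0)$ defines a linear map $Z:(\mathbb R^m)^{\otimes d}\to N$. By (4), $Z$ has norm at most $C$ on each coordinate tensor.

Apply independent random signed permutations to the $d$ factors of $A$. Distinct entries become uncorrelated, so the mean of $\|ZA\|_\phi^2$ is at most $C\|A\|_F^2$. The rank and the norms of $A$ are unchanged. We may therefore assume that $\|ZA\|_\phi\le C\|A\|_F$.

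Choose a $d$-linear form of norm one whose pairing with $A$ is $\|A\|_*$. Evaluated on the $d$ blocks, it is a homogeneous polynomial $H$ with $\|H\|_B\le1$. Apply Lemma 4.1 with a sufficiently small perturbation. By (ii) and Taylor's theorem, for all small $\epsilon>0$,
$$\alpha:=\sum_u\lambda_uH(u)\ge\tfrac12\|A\|_*,\qquad\Big\|\sum_u\lambda_uF(\epsilon u)\Big\|_\phi\le\delta:=C\epsilon^d\|A\|_F.\tag{7}$$
In the rest of the proof, constants in $\mathcal O(\cdot)$ may depend on everything except $\epsilon$.

By (i), data $f\perp\lambda$ on $\epsilon X$ have an interpolant of size $\mathcal O(\epsilon^{1-d})\|f\|$ that depends linearly on $f$. General data reduce to this case after subtracting the values of $\epsilon^{-d}(\lambda^\top f)H/\alpha$. Thus $\epsilon X$ is poised and
$$\Lambda_*(\epsilon X)\le\frac{2\|\lambda\|}{\epsilon^d\|A\|_*}+\mathcal O(\epsilon^{1-d}).\tag{8}$$

Fix any $u^*\in X\setminus\{0\}$. By (7), Lemma 3.2 applies to $\epsilon X$ and $\epsilon u^*$, and it gives a normalized set $Y$ with $\Lambda_*(Y)\le C\Lambda_*(\epsilon X)$.

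Regard vectors indexed by $X$ as data on $Y$ that vanish on $Y_0$. The vector $\lambda-\|\lambda\|^2\lambda_{u^*}e_{u^*}$ is orthogonal to $\lambda$. By (5) it has an interpolant on $Y$ of size $\mathcal O(\epsilon^{1-d})$, so its minimum norm interpolant also has that size.

The minimum norm interpolant of $\lambda/\|\lambda\|$ is therefore $\pm\|\lambda\|\mathcal L_{y^*}+\mathcal O(\epsilon^{1-d})$. By Lemma 3.2,
$$\Lambda_\phi(Y)\ge\frac{c\|\lambda\|}{\epsilon^d\|A\|_F}-\mathcal O(\epsilon^{1-d}).$$
Comparing this with (8) for small $\epsilon$ completes the proof. ■

For quadratics the natural basis loses at most $C\sqrt p$. No basis has such a guarantee in higher degree. Let $\omega$ be the exponent of matrix multiplication over $\mathbb R$. For every $\omega'>\omega$, the tensor of $k\times k$ matrix multiplication has rank $\mathcal O(k^{\omega'})$, and $2\le\omega<2.376$ [4].

**Corollary 4.1.** *Let $d\ge3$ and $\omega'>\omega$. There is $c'=c'(d,\omega')>0$ such that, for $n\ge p\ge3$ and every basis $\phi$, some normalized set of at most $p$ points satisfies*
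$$\Lambda_\phi(Y)\ge c'\,p^{3/(2\omega')}\Lambda_*(Y).$$
*In particular, the exponent can be taken to be $0.63$.*

**Proof:** The trilinear form $A(U,V,W)=\operatorname{tr}(UVW)$ on $k\times k$ matrices has $\|A\|\le1$ and $\|A\|_F^2=k^3$. Hence $\|A\|_*\ge k^3=k^{3/2}\|A\|_F$. Tensoring with $d-3$ unit vectors changes neither the norms nor the rank.

For large $p$, choose $k$ of order $p^{1/\omega'}$ with $k^2\le p$ and $2^d\operatorname{rank}A+3\le p$, and apply Theorem 4.1. For bounded $p$, take $Y=Y_0$. ■

**Remark 4.1.** Suppose that some basis in each dimension had loss $\mathcal O(p^\gamma)$ for cubics, uniformly in $n$. The corollary would give $\omega\ge3/(2\gamma)$. Any such bound with $\gamma<3/4$ would thus prove that $\omega>2$.

## 5. Adapting the basis to the sample set

We now let the basis depend on $Y$. Let $\mathcal B_k$ be the family of bases $(I+E)\bar\phi$, where $I+E$ is invertible and $\operatorname{rank}E\le k$. It includes every basis obtained by replacing $k$ monomials by other polynomials, and $\mathcal B_q$ contains all bases.

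**Theorem 5.1.** *Let $0\le k\le q$. For every poised $Y\subset B$ there is $\psi\in\mathcal B_k$ with*
$$\Lambda_\psi(Y)\le C\Big(\frac{n^d}{n+k}\Big)^{1/2}\Lambda_*(Y).$$
*Conversely, there is a normalized set $Y$ with $\Lambda_*(Y)\le C$ such that*
$$\Lambda_\psi(Y)\ge c\Big(\frac{n^d}{n+k}\Big)^{1/2}\qquad\text{for every }\psi\in\mathcal B_k.$$

### 5.1. Proof of the upper bound

We use a greedy rule in the spirit of sequential experimental design [12]. Start from the norm $|P|_0=\|P\|_{\bar\phi}$. Given $|\cdot|_j$, let $\{\mathcal L^j_y\}$ be its minimum norm Lagrange family, with constant $\Lambda_j$ attained at $x^j\in B$. Define
$$|P|_{j+1}^2=|P|_j^2+P(x^j)^2.$$
Then $|\cdot|_j$ is the coefficient norm of the basis $G_j^{-1/2}\bar\phi\in\mathcal B_j$, where $G_j=I+\sum_{i<j}\bar\phi(x^i)\bar\phi(x^i)^\top$.

The difference $D=\mathcal L^{j+1}_y-\mathcal L^j_y$ vanishes on $Y$, so it is orthogonal to $\mathcal L^j_y$ for $|\cdot|_j$. Also $|D|_j^2\ge D(x^j)^2/3$. Hence
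$$|\mathcal L_y^{j+1}|_{j+1}^2-|\mathcal L_y^j|_j^2\ge\tfrac13D(x^j)^2+\big(\mathcal L_y^j(x^j)+D(x^j)\big)^2\ge\tfrac14\mathcal L_y^j(x^j)^2.$$
Sum over $y$ and $j$, and compare with an optimal Lagrange family $\{\ell_y\}$:
$$\frac14\sum_{j=0}^k\Lambda_j^2\le\sum_y|\mathcal L^{k+1}_y|_{k+1}^2\le\sum_y|\ell_y|_{k+1}^2\le(Cq+k+1)\Lambda_*(Y)^2.$$
The last step uses $\sum_y(\partial^\alpha\ell_y(0))^2\le C\Lambda_*(Y)^2$, which follows from (2) and (G).

Thus $\min_{j\le k}\Lambda_j^2\le Cn^d\Lambda_*(Y)^2/(k+1)$. Theorem 2.1 also gives $\Lambda_0^2\le Cn^{d-1}\Lambda_*(Y)^2$. The smaller of these two bounds proves the claim. ■

### 5.2. Proof of the lower bound

We build many groups of points like the one in Section 3, too many for a rank $k$ correction to repair.

Let $m=\lfloor(n-1)/(2d+1)\rfloor$. If $m=0$ or $8k>m^d$, then $n^d\le C(n+k)$ and $Y_0$ suffices. Otherwise let $l\le m$ be the least positive integer with $K:=ml^{d-1}\ge8k$. Then $K\le C(n+k)$. Put $b=\lfloor m/l\rfloor$ and $\delta=b^{-(d-1)/2}$, so that
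$$\delta^{-2}\ge cn^d/(n+k).\tag{9}$$

Choose disjoint subsets $I_1,\dots,I_l$ of $\{1,\dots,m\}$, each of size $b$. For each of the $K$ indices $a\in\{1,\dots,l\}^{d-1}\times\{1,\dots,m\}$, let
$$\Gamma_a=I_{a_1}\times\dots\times I_{a_{d-1}}\times\{a_d\}.$$
These sets are disjoint and have $\delta^{-2}$ elements each.

For each $(i_1,\dots,i_{d-1})$, draw an independent uniformly random orthogonal $m\times m$ matrix. Call its $i_d$-th row $\sigma_i$, where $i=(i_1,\dots,i_d)$. Independently, draw each $t_i$ uniformly from $d+1$ fixed distinct nodes in $[1/2,1]$.

Among the coordinates other than $x_1$, choose disjoint blocks $\eta^1,\dots,\eta^d,\xi^1,\dots,\xi^d,\zeta$ of length $m$. Let $\kappa=(2d)^{-1/2}$. The set $Y$ consists of $Y_0$, the *centers* $y^a$, and the points $y_i$ with $i\in\Gamma_a$, where
$$\begin{aligned}y^a:&\quad\eta=\kappa(e_{a_1},\dots,e_{a_d}),&&\xi=0,&&\zeta=\kappa\delta e_{a_d},\\ y_i:&\quad\eta=\kappa(e_{a_1},\dots,e_{a_d}),&&\xi=\kappa t_i(e_{i_1},\dots,e_{i_{d-1}},\sigma_i),&&\zeta=0.\end{aligned}$$
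All other coordinates of these points are zero.

A Lagrange family for $Y$ consists of $(x_1^2\pm x_1)/2$ and $1-x_1^2-\kappa^{-2}\|\eta^1\|^2$ for the points of $Y_0$, together with
$$\ell_i=(\kappa t_i)^{-d}\xi^1_{i_1}\cdots\xi^{d-1}_{i_{d-1}}\sigma_i^\top\xi^d,\qquad\ell^a=\kappa^{-d}\eta^1_{a_1}\cdots\eta^d_{a_d}-\sum_{i\in\Gamma_a}\ell_i.$$
So $Y$ is poised. It has fewer than $q$ points because $x_1\zeta_1$ vanishes on it, and hence it is normalized.

Clearly $\sum_i\ell_i^2\le C$ on $B$. Conditionally on the $t_i$, Lemma 1.1 applies to the $(d+1)$-linear form $\kappa^d\sum_i\ell_i(\xi)\chi_{i_d}$, where $\chi\in\mathbb R^m$. With probability at least $3/4$ its norm is at most $C$. Restricting $\xi^j$ to $I_{a_j}$ then gives
$$\sum_{a_d=1}^m\Big(\sum_{i\in\Gamma_a}\ell_i\Big)^2\le C\,\|\xi^d\|^2\prod_{j<d}\|\xi^j_{I_{a_j}}\|^2.$$
Summing over $a_1,\dots,a_{d-1}$ shows that $\Lambda_*(Y)\le C$.

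Let $\rho_a$ be the component of $\bar\phi(y^a)$ orthogonal to all $\bar\phi(y)$ with $y\in Y$ not a center. Let $R$ be the $K\times K$ Gram matrix of the $\rho_a$, which is nonsingular because $Y$ is poised.

Univariate extrapolation provides a weight $w$, with $|w|\le C$, such that $\mathbb E\,w(t_i)Q(t_i)=Q(0)$ whenever $\deg Q\le d$. For $i\in\Gamma_a$, the vectors $w(t_i)\bar\phi(y_i)$ are independent given the orthogonal matrices. Their common mean is within $C\delta$ of $\bar\phi(y^a)$. Averaging these $\delta^{-2}$ vectors gives $\mathbb E\|\rho_a\|^2\le C\delta^2$. We can therefore fix an outcome with both $\Lambda_*(Y)\le C$ and $\operatorname{tr}R\le CK\delta^2$.

For a basis $\psi$, let $\Theta^\psi_{aa'}$ be the coefficient of the monomial
$$g_a=\eta^1_{a_1}\cdots\eta^{d-1}_{a_{d-1}}\zeta_{a_d}$$
in the minimum norm Lagrange polynomial of $y^{a'}$. By (2) and (G), each row of $\Theta^\psi$ has norm at most $C\Lambda_\psi(Y)$.

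The monomial $g_a$ equals $\kappa^d\delta$ at $y^a$ and vanishes elsewhere on $Y$. For $\bar\phi$, the Lagrange polynomial of $y^{a'}$ has coefficient vector $\sum_a(R^{-1})_{aa'}\rho_a$. It follows that
$$\Theta^{\bar\phi}=\kappa^d\delta R^{-1}.$$
By the bound on $\operatorname{tr}R$, this matrix has at least $K/2$ singular values that are at least $c/\delta$.

Now let $\psi=S\bar\phi\in\mathcal B_k$. Its minimum norm interpolants are the polynomials with natural coefficient vectors $S^\top S\bar M^\top\lambda$, $\lambda\in\mathbb R^Y$. Since $S^\top S-I$ has rank at most $2k$, the interpolants for $\psi$ and $\bar\phi$ agree on a space of data of codimension at most $2k$.

Hence $\Theta^\psi-\Theta^{\bar\phi}$ has rank at most $2k\le K/4$. So $\Theta^\psi$ still has at least $K/4$ singular values that are at least $c/\delta$. Consequently
$$cK\delta^{-2}\le\|\Theta^\psi\|_F^2\le CK\Lambda_\psi(Y)^2,$$
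and (9) completes the proof. ■
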